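# FIMEX: Fisher-Matched Exponential Integration for Dimension-Free Sampling in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** AREX (Lin, Lim and Erichson, 2026) samples a flow matching model by solving the $L^2$-optimal affine part of its velocity exactly. We ask whether this is also the best affine part to solve, and show that it is not. The residual is orthogonal to all affine fields, yet its mean Jacobian is proportional to its own covariance. Moving this mean into the backbone gives FIMEX, a deterministic sampler with one evaluation per step. For every target with finite second moment, we bound its total variation error by the step size times an integral of the *fluctuation* of the velocity Jacobian, with a universal constant. As a consequence, FIMEX adapts to any hidden labeling that makes the data nearly Gaussian with a shared covariance. On an explicit target in dimension $2d$ it needs $O(\log^2 d)$ steps, while Euler and first-order AREX need $\Omega(\sqrt d)$ on every grid.

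## 1 Introduction

An exponential integrator solves an affine backbone exactly and discretizes the rest of the velocity field. For flow matching, the Euler (DDIM) step uses the backbone of a point mass. AREX [1] uses the Gaussian with the mean and covariance of the data, whose velocity is the $L^2$ projection of the true velocity onto affine fields.

That projection makes the residual small. The error bound in [1], however, depends on derivatives of the residual, and exponentially on its Lipschitz constant. The conditional variant AREX-C also replaces the pooled covariance by a within-class covariance, although any dataset can be divided into classes in many ways. This raises a question.

> Which affine backbone should a sampler solve exactly, and what does the remainder cost?

Our answer is to match the mean Jacobian of the field. This amounts to using the Fisher information matrix of the noised data, which is a second moment of the network output.

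- **Method.** FIMEX uses this matrix as its slope. It is the only slope for which one step reproduces the covariance of the next marginal (Proposition 1).
- **Theory.** The error is controlled by the variance of the Jacobian (Theorem 1). That variance is controlled by the information in *any* label plus the non-Gaussianity left within its classes (Theorem 2). The same analysis gives a dimension-free guarantee for first-order AREX (Proposition 2).
- **Separation.** The moment-matched backbone can require polynomially many steps where polylogarithmically many suffice (Theorem 3).

The best general total variation bounds we know for first-order deterministic samplers are linear in the ambient or intrinsic dimension [2–4]. Theorem 2 gives FIMEX such a rate and also covers targets of full intrinsic dimension. For a mixture of $M$ Gaussians with an arbitrary common covariance, $\log M$ replaces the dimension. Appendix A gives the comparison in detail.

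## 2 FIMEX: Fisher-Matched Exponential Integration

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1$ be independent. We assume only that $X_1$ has a finite second moment, with mean $m$ and covariance $\Sigma$. Put $X_t=(1-t)X_0+tX_1$ and $v^\star(t,x)=\mathbb E[X_1-X_0\mid X_t=x]$. We use the variables

$$a=\Big(\frac{1-t}{t}\Big)^2,\qquad Y_a=\frac{X_t}{t}=X_1+\sqrt a\,X_0 .$$

Let $q_a$ be the density of $Y_a$, and set $\xi_a=-\nabla\log q_a$ and $H_a=\nabla\xi_a$. Tweedie's formulas give

$$v^\star(t,ty)=y-\frac{1-t}{t^2}\,\xi_a(y),\qquad H_a=\frac1a-\frac{\operatorname{Cov}(X_1\mid Y_a)}{a^2}\preceq\frac1a .\tag{1}$$

Scalars stand for multiples of the identity, and expectations of fields at level $a$ are taken under $q_a$. One evaluation of the velocity is one evaluation of $\xi_a$. Sampling runs $\mathrm dy/\mathrm da=\xi_a(y)/2$ toward small $a$.

### 2.1 The residual has a mean slope

In these variables the residual of AREX is $r_a(y)=\xi_a(y)-(\Sigma+a)^{-1}(y-m)$. Integration by parts gives $\mathbb E\xi_a=0$, $\mathbb E[\xi_a(Y_a-m)^\top]=I$, and

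$$J_a:=\mathbb E[\xi_a\xi_a^\top]=\mathbb EH_a .$$

Therefore

$$\mathbb E[\nabla r_a]=J_a-(\Sigma+a)^{-1}=\mathbb E[r_ar_a^\top].\tag{2}$$

So a nonzero residual always has a nonzero mean slope. In the eigenbasis of $\Sigma$, the diagonal of (2) is a multiple of the squared population residual profile of [1]. AREX puts this statistic into its quadrature weights. FIMEX adds the whole matrix to the backbone.

### 2.2 A step for every backbone

Consider a step from level $a$ to level $b<a$, and a slope $B=(S+a)^{-1}$ with $S\succeq0$. At the current point $y$, the field of the Gaussian target $\mathcal N(\mu,S)$ agrees with $\xi_a$ when $\mu=y-B^{-1}\xi_a(y)$. Following that Gaussian flow exactly gives

$$y\longmapsto y-\Omega\,\xi_a(y),\qquad \Omega=(a-b)\Big(I+\big(I-(a-b)B\big)^{1/2}\Big)^{-1}.\tag{3}$$

The choice $B=1/a$ is Euler, and $B=(\Sigma+a)^{-1}$ is the moment-matched slope. FIMEX takes $B=J_a$, which lies between the two by (1) and (2).

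> **Algorithm 1 (FIMEX).** Given a grid $a_0>\dots>a_N>0$:
> 1. Offline, compute each $J_{a_n}$, and form $\Omega_n$ from (3) with $(a,b,B)=(a_n,a_{n+1},J_{a_n})$.
> 2. Draw $y_0\sim\mathcal N(m,\Sigma+a_0)$.
> 3. For $n=0,\dots,N-1$, set $y_{n+1}=y_n-\Omega_n\xi_{a_n}(y_n)$.
> 4. Return $y_N$.

The initial law is the output of an AREX step from $t=0$, where the residual vanishes.

## 3 Theoretical Results

We group the results under three principles. The longer proofs are in Appendix B. Throughout, $\lesssim$ hides only universal constants, $\|\cdot\|_F$ is the Frobenius norm, and $\widehat q_N$ is the law of $y_N$. In this section,

$$h_n:=\frac{a_n}{a_{n+1}}-1\le h\le\frac14,\qquad L:=\log\frac{2a_0}{a_N}.$$

A geometric grid with $N\ge5L$ steps allows $h\lesssim L/N$.

### 3.1 Principle I: Match the moments of the step

**Proposition 1 (Covariance after one step).** *The image of $q_a$ under (3) has mean $m$ and covariance*
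$$\Sigma+b+\Omega(J_a-B)\Omega .$$
*It has the covariance of $q_b$ if and only if $B=J_a$.*

*Proof.* By Section 2.1, the mean is $m$ and the covariance is $\Sigma+a-2\Omega+\Omega J_a\Omega$. The matrix $\Omega$ is invertible and satisfies $2\Omega-\Omega B\Omega=a-b$. ∎

Thus Euler loses variance. The moment-matched slope gains variance, unless the target is Gaussian.

### 3.2 Principle II: Pay only for the fluctuation of the Jacobian

Define

$$V(a)=\mathbb E\|H_a-J_a\|_F^2,\qquad \nu(a)=a\sqrt{V(a)}=t(1-t)\big(\mathbb E\|\nabla v^\star-\mathbb E\nabla v^\star\|_F^2\big)^{1/2}.$$

We allow arbitrary slopes $0\prec B_n\preceq1/a_n$, and learned $C^1$ fields $\widehat\xi_n$ in place of $\xi_{a_n}$. Their errors are

$$\beta_n=a_n\|B_n-J_{a_n}\|_F,\qquad \gamma_n^2=a_n\,\mathbb E|\widehat\xi_n-\xi_{a_n}|^2+a_n^2\,\mathbb E\|\nabla\widehat\xi_n-H_{a_n}\|_F^2 .$$

**Theorem 1 (Error bound for every backbone).** *Let $f(x)=x+x^2$, and suppose each map $y\mapsto y-\Omega_n\widehat\xi_n(y)$ is injective. Then*

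$$\mathrm{TV}(\widehat q_N,q_{a_N})\lesssim\sqrt{\frac{\operatorname{tr}\Sigma}{a_0}}+h\int_{a_N/2}^{a_0}f(\nu(a))\,\frac{\mathrm da}{a}+\sum_nh_n^2f(\beta_n)+\sum_nh_nf(\gamma_n).\tag{4}$$

*Injectivity holds if the symmetric part of $\nabla\widehat\xi_n$ is everywhere $\prec(a_n-a_{n+1})^{-1}$. In particular, it always holds for the exact field.*

For FIMEX with the exact field, both sums vanish. The mean of the Jacobian then costs nothing, however anisotropic it is. The fluctuation can be computed without differentiating the network, because $V=-\operatorname{tr}J_a'-\operatorname{tr}J_a^2$ by (9) below.

### 3.3 Principle III: Use labels without observing them

A *label* is any random variable $C$ such that $(C,X_1)$ is independent of $X_0$. Let $\mu_C=\mathbb E[X_1\mid C]$ and $\bar S=\mathbb E\operatorname{Cov}(X_1\mid C)$, the population moments behind AREX-C. Define

$$\mathcal C(x)=\inf_C\Big\{I(C;Y_x)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y_x\mid C)\,\big\|\,\mathcal N(\mu_C,\bar S+x)\big)\Big\}.$$

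**Theorem 2 (Adaptation to hidden labels).** *For every $x>0$,*

$$\int_{2x}^\infty\nu(a)^2\,\frac{\mathrm da}a\le4\,\mathcal C(x).\tag{5}$$

*Hence, with $\mathcal C=\mathcal C(a_N/4)$, FIMEX with the exact field satisfies*

$$\mathrm{TV}(\widehat q_N,q_{a_N})\lesssim\sqrt{\operatorname{tr}\Sigma/a_0}+h\big(\mathcal C+\sqrt{L\,\mathcal C}\big).\tag{6}$$

The sampler is never given $C$, $\mu_C$ or $\bar S$. Three choices of label illustrate the bound.

- A constant label bounds $\mathcal C(x)$ by the non-Gaussianity $\mathcal D(x):=\mathrm{KL}(q_x\,\|\,\mathcal N(m,\Sigma+x))$.
- The label $C=X_1$ bounds it by $I(X_1;Y_x)$.
- Suppose $X_1$ is the sum of $X'$ and an independent $\mathcal N(0,S)$ vector, with $S\succeq0$ arbitrary. If $M$ balls of radius $\sqrt x$ cover the support of $X'$, then $\mathcal C(x)\le\log M+\frac12$.

AREX inherits the first of these bounds. As in [1], AREX-1 denotes the rule with one left-node evaluation per step and no profile.

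**Proposition 2 (Error bound for AREX-1).** *With the exact field, AREX-1 satisfies (6) with $\mathcal D(a_N/4)$ in place of $\mathcal C$.*

## 4 Separation Results

Let $X_1\in\mathbb R^{2d}$ have independent coordinates. Each of the first $d$ equals $\sqrt d$ or $-\sqrt d$ with probability $1/(2d)$ each, and is zero otherwise. The last $d$ are standard Gaussian. Then $m=0$ and $\Sigma=I$. We sample the marginal at $t=1/2$, a well-separated Gaussian mixture, using the exact field.

**Theorem 3 (Cost of the moment-matched backbone).** *For $0<\epsilon<1$, FIMEX reaches total variation error $\epsilon$ in $O(\epsilon^{-1}\log^2(2d/\epsilon))$ steps. There is a universal $\kappa>0$ such that, on every grid $0=t_0<\dots<t_N=1/2$, each of the following has error at least $1-2e^{-\kappa d/N^2}$:*

1. *AREX-1;*
2. *the step (3) with $B=(\Sigma+a)^{-1}$, after the initial Gaussian step;*
3. *Euler.*

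The second sampler differs from FIMEX only in its slope, so the gap is caused by the backbone itself.

## 5 Conclusion

The best affine approximation to the velocity need not be a good backbone. Correcting it by the covariance of its residual gives a sampler that pays only for the variance of the Jacobian, and that benefits from latent classes without being told of them.

These results are theoretical and concern first-order rules at a positive terminal noise level. Theorem 3 does not cover the multistep, profiled or off-grid variants of AREX. FIMEX also stores one matrix per step, and plain Monte Carlo uses of order $d^2$ offline samples per level to ensure $\beta_n=O(1)$.

# Appendix

## A Related Work

**Choosing the linear part.** Gaussian backbones appear in [13] and [1]. Fitting the linear part to a Jacobian is the idea of exponential Rosenbrock methods. Among diffusion samplers the closest is DPM-Solver-v3 [11], which uses the diagonal of the mean Jacobian. Analytic-DPM [12] uses $\operatorname{tr}J_a$ to set the variance of a stochastic step, and Proposition 1 is a deterministic matrix counterpart of that rule. Our contribution is the error theory for such choices, and the separation.

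**Deterministic samplers.** The rate $\widetilde O(d/N)$ in total variation is due to [2]. In [3, 4], $d$ is replaced by an intrinsic dimension defined through covering numbers. That is the case $S=0$ of the third example in Section 3.3. A full-rank Gaussian component makes the intrinsic dimension equal to $d$, but does not change our bound on $\mathcal C$. Euler's loss of variance on Gaussians, used in Theorem 3, is known [1, 14].

**Stochastic and high-accuracy samplers.** Li, Cai and Wei [5] prove a dimension-free rate for DDPM on isotropic Gaussian mixtures. They need only $L^2$ score accuracy, whereas we also need Jacobian accuracy. Rate-distortion bounds appear in [6]. Wainwright [7] bounds the KL error through the derivative of the MMSE, which is the *uncentered* second moment of the denoiser's Jacobian, and controls it by mutual information. Inequality (5) is a centered version of that estimate, valid for every label. The methods of [8, 9] depend much better on the accuracy than ours, with costs governed by a radius-to-noise ratio or by a dimension.

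**Ingredients of the proofs.** Tracking a one-step density ratio follows [2]. Pointwise bounds and identities for this ratio, for scalar steps, appear in [6, 10]. There the residual Jacobian is a multiple of a posterior covariance, so it has a sign. The centered Jacobian has none, and Lemma 2 supplies a substitute. Identity (9) goes back to McKean. The stopping length in Lemma 3 is borrowed from Otelbaev's estimates for one-dimensional Schrödinger operators.

## B Proofs of the Main Results

**Setting.** We write $\|\cdot\|_p$ for the $L^p$ norm of the Euclidean or Frobenius norm of a field, and $\|\cdot\|$ for the operator norm.

Every derivative of $\log q_c$ is a polynomial in conditional expectations of polynomials of $X_0$. It therefore has all moments, locally uniformly in $c>0$. This justifies the integrations by parts and differentiations below, and shows that $V$ is continuous.

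For a vector field $u$ at level $c$, let
$$\delta u=\langle u,\xi_c\rangle-\operatorname{div}u=-q_c^{-1}\operatorname{div}(q_cu).$$
This is the adjoint of $\nabla$ in $L^2(q_c)$. On matrix fields, $\delta$ acts row by row. Then $\delta^2M=q_c^{-1}\sum_{i,j}\partial_i\partial_j(q_cM_{ij})$ depends only on the symmetric part of $M$.

For $0\le c_0<c$, put $\ell=c-c_0$ and couple the levels by $Y_c=Y_{c_0}+\sqrt\ell\,Z$, with $Z$ an independent standard Gaussian. Let $M$ be an integrable matrix function of $Y_{c_0}$, and let $\bar M=\mathbb E[M\mid Y_c]$. Differentiating the Gaussian kernel gives

$$\delta\bar M=\ell^{-1/2}\,\mathbb E[MZ\mid Y_c],\qquad \delta^2\bar M=\ell^{-1}\,\mathbb E[\langle M,ZZ^\top-I\rangle\mid Y_c].\tag{7}$$

By Jensen's inequality and independence,

$$\|\delta\bar M\|_2\le\ell^{-1/2}\|M\|_2,\qquad\|\delta^2\bar M\|_2\le\sqrt2\,\ell^{-1}\|M\|_2 .\tag{8}$$

For constant $M$ we may take $\ell=c$.

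**The exact flow.** Let $\dot y_c=\xi_c(y_c)/2$ with $y_b\sim q_b$. By (1) the field is one-sided Lipschitz, so the solution exists for all $c\ge b$. Liouville's formula and $\partial_cq_c=\Delta q_c/2$ give $y_c\sim q_c$.

For $U=-\log q$ we have $\partial_cU=(\Delta U-|\xi|^2)/2$. Along the flow, therefore,

$$\dot U=\tfrac12\operatorname{tr}H,\qquad\dot\xi=-\tfrac12\delta H,\qquad\dot H=-\tfrac12\nabla\delta H-\tfrac12H^2 .$$

Put $\widetilde H_c=H_c-J_c$. Differentiating $\mathbb E[\xi\xi^\top]$ and integrating by parts yields

$$J_c'=-\mathbb EH_c^2=-J_c^2-\mathbb E\widetilde H_c^2 .\tag{9}$$

### B.1 The density ratio of one step

Fix $b<a\le5b/4$, $\eta=a-b$ and $S\succeq0$. For $c\in[b,a]$ define the commuting matrices

$$B_c=(S+c)^{-1},\quad G_c=(S+c)^{1/2}(S+b)^{-1/2},\quad\Omega_c=(S+c)(I-G_c^{-1}),\quad\Theta_c=G_c\Omega_c .$$

Then $\Omega_a$ is the matrix in (3). Also $I\preceq G_c\preceq2I$ and $0\preceq\Omega_c\preceq\Theta_c\preceq\eta$. Put
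$$R_c=H_c-B_c,\qquad A=\int_b^a|\delta R_c(y_c)|\,\mathrm dc .$$

**Lemma 1.** *Let $w$ be a $C^1$ field such that $\Psi(y)=y-\Omega_a\xi_a(y)+w(y)$ is injective. Then*

$$\mathrm{TV}(\Psi_\#q_a,q_b)\lesssim\int_b^a\|\delta^2(\Theta_cR_c)\|_1\,\mathrm dc+\mathbb E[1\wedge\eta A^2]+\mathbb E[1\wedge\eta^2\|R_a\|_F^2]+\mathcal P(w),$$

*where $\mathcal P(w)=\|\delta(G_aw)\|_1+\eta^{-1}\|w\|_2^2+\mathbb E[1\wedge\|\nabla w\|_F^2]$ is computed at level $a$.*

*Proof.* **Step 1: reduction to a lower bound.** Set
$$\Lambda=U_a(y_a)-U_b(\Psi(y_a))+\log|\det\nabla\Psi(y_a)|.$$
By injectivity and the area formula, $q_b(E)\ge\mathbb E[\mathbf 1_E(\Psi(y_a))\,e^\Lambda]$ for every Borel set $E$. Hence
$$\mathrm{TV}(\Psi_\#q_a,q_b)\le\mathbb E(1-e^\Lambda)_+\le\mathbb E[1\wedge(-\Lambda)_+].$$

**Step 2: identities along the flow.** The flow equations become
$$\dot\xi=-\tfrac12B\xi-\tfrac12\delta R,\qquad \dot R=-\tfrac12\nabla\delta R-BR-\tfrac12RB-\tfrac12R^2 .$$
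The coefficients satisfy
$$G'=\tfrac12BG,\quad\Omega'=I-\tfrac12G^{-1},\quad\Theta'=\tfrac32G-I,\quad\Omega B=I-G^{-1},\quad\Theta B=G-I.$$
Substituting gives

$$\frac{\mathrm d}{\mathrm dc}(y-\Omega\xi)=\tfrac12\Omega\,\delta R,\qquad\frac{\mathrm d}{\mathrm dc}(G\xi)=-\tfrac12G\,\delta R,\tag{10}$$

$$\frac{\mathrm d}{\mathrm dc}\operatorname{tr}(\Theta R)=\tfrac12\operatorname{tr}R-\tfrac12\operatorname{div}(\Theta\,\delta R)-\tfrac12\operatorname{tr}(\Theta R^2).\tag{11}$$

Since $\Omega_b=0$ and $G_b=I$, (10) shows that
$$\Psi(y_a)=y_b+e+w,\qquad e=\tfrac12\int_b^a\Omega\,\delta R\,\mathrm dc,\qquad|e|\le\eta A,\qquad|\xi_b(y_b)-G_c\xi_c(y_c)|\le A .$$

**Step 3: the density term.** Use $H_b\preceq1/b$, and then replace $\xi_b$ by $G_c\xi_c$:

$$\begin{aligned}U_b(\Psi(y_a))-U_b(y_b)&\le\langle\xi_b,e+w\rangle+\frac{|e+w|^2}{2b}\\&\le\tfrac12\int_b^a\langle\xi,\Theta\,\delta R\rangle\,\mathrm dc+\langle\xi_a,G_aw\rangle+2\eta A^2+\frac{2|w|^2}\eta .\end{aligned}$$

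**Step 4: the determinant.** We have $\nabla\Psi=G_a^{-1}(I+M)$ with $M=-\Theta_aR_a+G_a\nabla w$. Suppose $\|M\|_F\le1/2$. The power series of the logarithm then gives $\log|\det(I+M)|\ge\operatorname{tr}M-\|M\|_F^2$.

Also $\log\det G_a=\frac12\int_b^a\operatorname{tr}B$ and $U_a(y_a)-U_b(y_b)=\frac12\int_b^a\operatorname{tr}H$. Therefore

$$\begin{aligned}U_a(y_a)-U_b(y_b)+\log|\det\nabla\Psi|&\ge\tfrac12\int_b^a\operatorname{tr}R\,\mathrm dc-\operatorname{tr}(\Theta_aR_a)+\operatorname{div}(G_aw)-\|M\|_F^2\\&\ge\tfrac12\int_b^a\operatorname{div}(\Theta\,\delta R)\,\mathrm dc+\operatorname{div}(G_aw)-\|M\|_F^2 .\end{aligned}$$

The second line uses (11) and $\operatorname{tr}(\Theta R^2)\ge0$. Together with Step 3,

$$-\Lambda\le\tfrac12\int_b^a\delta^2(\Theta R)\,\mathrm dc+\delta(G_aw)+2\eta A^2+\frac{2|w|^2}\eta+\|M\|_F^2 .$$

The event $\|M\|_F>1/2$ has probability at most $4\,\mathbb E[1\wedge\|M\|_F^2]$. Step 1 and $y_c\sim q_c$ finish the proof. ∎

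### B.2 Derivatives of the Jacobian from its variance

Lemma 1 involves two derivatives of the Jacobian. We now bound them using $V$ alone.

**Lemma 2.** *Let $0<c_0<c$, $\ell=c-c_0$, $W=\int_{c_0}^cV$, and $K=W/\ell+W^2+V(c)$. There is a splitting $\widetilde H_c=P+T$ such that, for every constant symmetric $\Theta$ with $\|\Theta\|\le1$,*

$$\|P\|_2+\sqrt\ell\,\|\delta P\|_2+\ell\,\|\delta^2(\Theta P)\|_2\lesssim\sqrt{V(c_0)},$$

$$\|T\|_1\le2W,\qquad\ell^{-1/2}\|\delta T\|_1+\|\delta^2(\Theta T)\|_1\lesssim K .$$

*Proof.* **Step 1: the splitting.** Differentiate $q_c=q_{c_0}*\mathcal N(0,\ell)$ on either factor. Conditionally on $Y_c$, this shows that $\xi_{c_0}$ and $Y_{c_0}$ have means $\xi_c$ and $Y_c-\ell\xi_c$, and that

$$\operatorname{Cov}(\xi_{c_0}\mid Y_c)=\mathbb E[H_{c_0}\mid Y_c]-H_c,\quad\operatorname{Cov}(\xi_{c_0},Y_{c_0}\mid Y_c)=\ell H_c,\quad\operatorname{Cov}(Y_{c_0}\mid Y_c)=\ell-\ell^2H_c .$$

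Put $\Gamma=(I+\ell J_{c_0})^{-1}$ and $u=\Gamma(\xi_{c_0}-J_{c_0}Y_{c_0})$. Let $\bar u$ and $Q$ be the conditional mean and covariance of $u$ given $Y_c$. The formulas above give

$$\bar u=\xi_c-\Gamma J_{c_0}Y_c,\qquad Q=P+\Gamma J_{c_0}-H_c,\qquad P:=\mathbb E[\Gamma\widetilde H_{c_0}\Gamma\mid Y_c].$$

Thus $\mathbb EQ=\Gamma J_{c_0}-J_c$, and $\widetilde H_c=P+T$ with $T=\mathbb EQ-Q$. The bounds on $P$ follow from (8) and $\|\Gamma\|\le1$.

**Step 2: the size of $Q$.** Let $S_x=J_x^{-1}-x\succeq0$. By (9), $S_x'=(S_x+x)\,\mathbb E[\widetilde H_x^2]\,(S_x+x)$. Hence

$$\mathbb EQ=(S_{c_0}+c)^{-1}-(S_c+c)^{-1}=\int_{c_0}^c(S_x+c)^{-1}S_x'\,(S_x+c)^{-1}\,\mathrm dx .$$

Since $\|(S_x+c)^{-1}(S_x+x)\|\le1$, we get $\mathbb E\operatorname{tr}Q\le W$. As $Q\succeq0$, this gives $\|T\|_1\le2W$. Moreover $\nabla\bar u=\widetilde H_c-\mathbb EQ$, so

$$\ell^{-1}\,\mathbb E\operatorname{tr}Q+\mathbb E\|\nabla\bar u\|_F^2\le K.\tag{12}$$

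**Step 3: a one-sided identity.** Let $\zeta=\langle u-\bar u,Z\rangle$. We claim that

$$\delta Q=\ell^{-1/2}\operatorname{Cov}(u,\zeta\mid Y_c),\qquad\delta^2Q=\frac{\operatorname{Var}(\zeta\mid Y_c)-\operatorname{tr}Q}{\ell}-\operatorname{tr}\big((\nabla\bar u)^2\big).\tag{13}$$

Both sides are unchanged when a constant is subtracted from $u$. So, at a given point, we may assume $\bar u=0$. At that point,
$$\delta(\bar u\bar u^\top)=0,\qquad\delta^2(\bar u\bar u^\top)=(\operatorname{div}\bar u)^2+\operatorname{tr}\big((\nabla\bar u)^2\big),$$
and (7) gives $\operatorname{div}\bar u=-\ell^{-1/2}\,\mathbb E[\zeta\mid Y_c]$. Now apply (7) to the first term of $Q=\mathbb E[uu^\top\mid Y_c]-\bar u\bar u^\top$. This proves (13).

The function $\delta^2Q$ has mean zero. By (12) and (13), its negative part has mean at most $K$. Hence
$$\|\delta^2Q\|_1\le2K,\qquad\mathbb E\operatorname{Var}(\zeta\mid Y_c)\le\ell K .$$
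Cauchy–Schwarz in (13) then gives $\|\delta Q\|_1\le\sqrt{WK}\le\sqrt\ell\,K$.

**Step 4: matrix weights.** Step 3 applies equally to $(I\pm\Theta)u$, with $4K$ in place of $K$. The symmetric part of $\Theta Q$ is
$$\tfrac14\big[(I+\Theta)Q(I+\Theta)-(I-\Theta)Q(I-\Theta)\big],$$
so $\|\delta^2(\Theta Q)\|_1\le4K$. The constant matrix $\mathbb EQ$ is handled by (8), since $\|\mathbb EQ\|_F\le W\le\ell K$. ∎

Define $\Xi(c)=\sup_\Theta\|\delta^2(\Theta\widetilde H_c)\|_1$, the supremum being over symmetric $\Theta$ with $\|\Theta\|\le1$.

**Lemma 3.** $\displaystyle\int_{a_N}^{a_0}c\,\Xi(c)\,\mathrm dc\lesssim\int_{a_N/2}^{a_0}f(\nu(c))\,\frac{\mathrm dc}c$.

*Proof.* By summing over dyadic blocks, it suffices to show for $x<x'\le2x$ that

$$\int_x^{x'}\Xi\lesssim\int_{x/2}^{x'}\big(V+x^{-1}\sqrt V\big).\tag{14}$$

For $c\in[x,x']$, let $\lambda=\lambda(c)$ be the largest number in $(0,x/2]$ with $\lambda\int_{c-\lambda}^cV\le1$. Put $I_c=[c-\lambda,c]$. Apply Lemma 2 with the $\ell\in[\lambda/2,\lambda]$ that minimizes $V(c-\ell)$. Since $W^2\le W/\lambda$,

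$$\Xi(c)\lesssim V(c)+\lambda^{-1}\int_{I_c}V+\lambda^{-2}\int_{I_c}\sqrt V .$$

The points with $\lambda(c)=x/2$ therefore contribute at most a constant times the right side of (14).

At every other point, $\lambda\int_{I_c}V=1$. By Cauchy–Schwarz, the last two terms are then at most $\lambda^{-2}$ each. It remains to integrate $\lambda^{-2}$ over these points.

Among them, pick $c_1$ with $\lambda(c_1)$ at most twice the infimum of $\lambda$. Discard every $c$ for which $I_c$ meets $I_{c_1}$, and repeat with the points that remain. The intervals $I_{c_k}$ are disjoint. The procedure ends because $V$ is bounded on $[x/2,x']$, so $\lambda$ is bounded below.

A point discarded at stage $k$ satisfies $2\lambda(c)\ge\max\{\lambda(c_k),|c-c_k|\}$. The integral of $\lambda^{-2}$ over such points is thus at most
$$\frac{16}{\lambda(c_k)}=16\int_{I_{c_k}}V .$$
Summing over $k$ proves (14). ∎

### B.3 Proof of Theorem 1

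Fix a step, with $a=a_n$, $b=a_{n+1}$ and $S=B_n^{-1}-a$. Since $\Omega_a\preceq\eta$, the stated condition on $\nabla\widehat\xi_n$ makes $\Omega_a^{-1}\Psi$ strictly monotone. This proves the claim about injectivity.

Put $\tau_n=\eta\int_{b-2\eta}^aV$. We first show, for any $w$ as in Lemma 1, that

$$\mathrm{TV}(\Psi_\#q_a,q_b)\lesssim\eta\int_b^a\Xi+\tau_n+h_n^2f(\beta_n)+\mathcal P(w).\tag{15}$$

This and (16) below are trivial when $\tau_n\ge1$, so assume $\tau_n<1$.

**Step 1: the linear term.** Write $R_c=\widetilde H_c+D_c$ with $D_c=J_c-B_c$. By (9), $D'=-JD-DB-\mathbb E\widetilde H^2$, so $\|D'\|_F\le2\|D\|_F/b+V$. Gronwall's inequality from $c=a$ gives
$$\eta\|D_c\|_F\lesssim h_n\beta_n+\tau_n .$$
By (8) for constant matrices,
$$\int_b^a\|\delta^2(\Theta_cR_c)\|_1\,\mathrm dc\lesssim\eta\int_b^a\Xi+h_n^2\beta_n+\tau_n .$$

**Step 2: the quadratic terms.** Choose $c_0\in[b-2\eta,b-\eta]$ with $V(c_0)\le\tau_n/\eta^2$. Apply Lemma 2 with this $c_0$ at each $c\in[b,a]$. Here $\eta\le\ell\le3\eta$, $W\le\tau_n/\eta$, and $\int_b^aK\,\mathrm dc\le3\tau_n/\eta$. So $R_c=(P_c+D_c)+T_c$, where

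$$\eta\|P_c+D_c\|_2+\eta^{3/2}\|\delta(P_c+D_c)\|_2\lesssim\sqrt{\tau_n}+h_n\beta_n,$$

$$\eta\|T_a\|_1+\sqrt\eta\int_b^a\|\delta T_c\|_1\,\mathrm dc\lesssim\tau_n .$$

For $x,z\ge0$ we have $1\wedge(x+z)^2\le2x^2+2z$. With Minkowski's inequality this yields

$$\mathbb E[1\wedge\eta A^2]+\mathbb E[1\wedge\eta^2\|R_a\|_F^2]\lesssim\tau_n+h_n^2\beta_n^2 .\tag{16}$$

Lemma 1 now gives (15).

**Step 3: the learned field.** For smooth compactly supported $u$, integration by parts and (1) give
$$\mathbb E(\delta u)^2=\mathbb E\langle H_au,u\rangle+\mathbb E\operatorname{tr}\big((\nabla u)^2\big)\le a^{-1}\|u\|_2^2+\|\nabla u\|_2^2 .$$
The inequality extends to $C^1$ fields by approximation. With $w=-\Omega_a(\widehat\xi_n-\xi_a)$, it gives $\mathcal P(w)\lesssim h_nf(\gamma_n)$.

**Step 4: summation.** Applying a map cannot increase total variation. So the final error is at most the initial error plus the sum of the bounds (15).

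The entropy of $Y_{a_0}$ is at least that of $\sqrt{a_0}X_0$, so
$$\mathcal D(a_0)\le\tfrac12\log\det(I+\Sigma/a_0)\le\operatorname{tr}\Sigma/(2a_0).$$
Pinsker's inequality then bounds the initial error.

On each step $\eta\le hc$. Hence the terms $\eta\int\Xi$ sum to at most $h\int_{a_N}^{a_0}c\,\Xi$, and Lemma 3 applies.

Finally, if $c\in[b-2\eta,a]$, then the step $[b,a]$ lies in $\big[\frac c{1+h},\frac{(1+h)c}{1-2h}\big]$. The total length of such steps is $\lesssim hc$. Since $b-2\eta\ge a_N/2$,
$$\sum_n\tau_n\lesssim h\int_{a_N/2}^{a_0}cV(c)\,\mathrm dc=h\int_{a_N/2}^{a_0}\nu(c)^2\,\frac{\mathrm dc}c .$$
This proves (4). ∎

### B.4 Proof of Theorem 2

Fix a label $C$ and put $B_a=(\bar S+a)^{-1}$. Let $\xi_a^C$ be the negative score of $Y_a$ given $C$, and let $\bar J_a=\mathbb E[\xi_a^C(\xi_a^C)^\top]$.

We have $\bar J_a\succeq J_a$, because $\xi_a=\mathbb E[\xi_a^C\mid Y_a]$. We also have $\bar J_a\succeq B_a$, because $\bar J_a-B_a$ is the second moment of $\xi_a^C-B_a(Y_a-\mu_C)$. Set
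$$i(a)=\operatorname{tr}(\bar J_a-J_a),\qquad j(a)=\operatorname{tr}(\bar J_a-B_a).$$

Write $\mathsf h$ for differential entropy. The two terms in the definition of $\mathcal C(a)$ are
$$\mathsf h(Y_a)-\mathsf h(Y_a\mid C)\qquad\text{and}\qquad\tfrac12\log\det\big(2\pi e(\bar S+a)\big)-\mathsf h(Y_a\mid C).$$
Both are nonnegative. By de Bruijn's identity, their derivatives are $-i/2$ and $-j/2$. So $\frac12\int_x^\infty(i+j)$ is at most their sum at level $x$.

Let $\varphi=\operatorname{tr}(J_a-B_a)=j-i$. The mean minimizes the squared distance, so (9) gives

$$V(a)\le\mathbb E\|H_a-B_a\|_F^2=-\varphi'(a)-2\operatorname{tr}\big(B_a(J_a-B_a)\big)\le-\varphi'(a)+\frac{2i(a)}a .$$

Both $J_a$ and $B_a$ lie between $(\Sigma+a)^{-1}$ and $1/a$, so $\varphi=O(a^{-2})$ at infinity. Integrating by parts,

$$\int_x^\infty(a-x)V(a)\,\mathrm da\le\int_x^\infty(\varphi+2i)=\int_x^\infty(i+j).$$

For $a\ge2x$ we have $a\le2(a-x)$. Taking the infimum over $C$ proves (5). Theorem 1 and Cauchy–Schwarz then give (6).

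For the third example in Section 3.3, let $C$ index the first ball that contains $X'$. Then $I(C;Y_x)\le\log M$. Replacing $\mu_C$ by the center of that ball and $\bar S$ by $S$ can only increase the averaged KL term. By convexity of KL, the result is at most $1/2$. ∎

### B.5 Proof of Proposition 2

Take $S=\Sigma$ and $\psi(c)=c+\sqrt c$, which equals $(1-t)/t^2$ at level $c$. By (1), AREX-1 holds $\psi(c)r_c$ constant over a step. Both AREX-1 and (3) have the form
$$y\mapsto m+G_a^{-1}(y-m)-\Omega\,r_a(y),$$
with respective weights

$$\Omega^{\rm AREX}=\frac12\int_b^aG_c^{-1}\frac{\psi(a)}{\psi(c)}\,\mathrm dc,\qquad\Omega_a=\frac12\int_b^aG_c^{-1}B_cB_a^{-1}\,\mathrm dc .$$

Both $\psi(a)/\psi(c)$ and $B_cB_a^{-1}$ lie between $1$ and $a/b$. So AREX-1 is the map of Lemma 1 with $w=Mr_a$, for a constant matrix $M$ with $\|M\|\le h_n\eta$. It is injective by the same monotonicity argument as before, since $G_a\Omega^{\rm AREX}\preceq\eta$ and $\nabla r_a=R_a\preceq1/a$.

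For the constant label, $j(a)=\|r_a\|_2^2$ by (2). The conditional means in Step 1 of Lemma 2 give, for $c<a$,
$$r_a=B_aB_c^{-1}\,\mathbb E[r_c\mid Y_a],\qquad\|B_aB_c^{-1}\|\le1 .$$
Hence $j$ is nonincreasing. Put $\iota_n=a_nj(a_n/2)$. By (8) with $\ell=a/2$,
$$\|\delta(G_aw)\|_1+\eta^{-1}\|w\|_2^2\lesssim h_n^2f(\sqrt{\iota_n}).$$

The remaining term of $\mathcal P(w)$ is covered by (16), since $\|\nabla w\|_F\le\eta\|R_a\|_F$. Also $\beta_n^2\le\iota_n$, because $0\preceq J_a-B_a\preceq1/a$.

Finally,
$$\sum_nh_n\iota_n\lesssim\int_{a_N/2}^\infty j\le2\,\mathcal D(a_N/4),\qquad\sum_nh_n\lesssim L .$$
Sum (15) as in Section B.3, and use (5) and Cauchy–Schwarz. ∎

### B.6 Proof of Theorem 3

**FIMEX.** Let $C$ be the first $d$ coordinates of $X_1$. Its entropy is at most $\log(2ed)$, and the KL term vanishes. Apply (6) on a geometric grid with $a_N=1$ and $a_0$ a large multiple of $d/\epsilon^2$.

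The other three samplers act separately on each coordinate. Put $\Delta_n=t_{n+1}-t_n$, so that $\sum_n\Delta_n^2\ge1/(4N)$. Let $\sigma(t)^2=(1-t)^2+t^2$.

In one of the first $d$ coordinates, write $z=x/(1-t)$. The posterior mean $\widehat x=\mathbb E[X_1\mid X_t=x]$ is odd and nondecreasing in $x$, so $\widehat x\,z\ge0$.

**AREX-1.** The backbone is $\dot x=(\sigma'/\sigma)x$. The residual is $-g(t)z+\widehat x/(1-t)$, where $g=t/\sigma^2$. The function $x(t)=1-t$ solves $\dot x=(\sigma'/\sigma)x-g$. Compare the update with the variation-of-constants formula for this solution, and drop the term in $\widehat x$, which can only increase $|z|$:

$$|z_{n+1}|\ge|z_n|\Big(1+\frac{\sigma(t_{n+1})}{1-t_{n+1}}\int_{t_n}^{t_{n+1}}\frac{g(s)-g(t_n)}{\sigma(s)}\,\mathrm ds\Big).$$

On $[0,1/2]$ we have $1-t\le\sigma\le1$ and $g'=(1-2t^2)/\sigma^4\ge1$. Hence $z_{n+1}^2\ge(1+\Delta_n^2)z_n^2$.

**The moment-matched step.** The initial Gaussian step coincides with that of AREX-1. On later steps, $z=y/\sqrt a$ and the update is $(1-\Omega/a)y+\Omega\widehat x/a$. Using $2\Omega-\Omega^2/(1+a)=a-b$,

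$$z_{n+1}^2\ge\Big(1+\frac{\Omega^2}{ab(1+a)}\Big)z_n^2\ge\Big(1+\frac{\Delta_n^2}4\Big)z_n^2 .$$

The last inequality follows from $2\Omega\ge a-b\ge\sqrt a\,\Delta_n/(t_nt_{n+1})$, $1+a\le t_n^{-2}$ and $b\le t_{n+1}^{-2}$.

For both samplers, then, $z_N^2\ge(1+\frac1{16N})z_0^2$ with $z_0\sim\mathcal N(0,1)$. Therefore
$$\mathbb P(|z_N|\le1)\le\mathbb P(|z_0|\le1)-\kappa_1/N$$
for a universal $\kappa_1>0$. Under the true marginal, this probability is at least $\mathbb P(|z_0|\le1)-1/d$.

**Euler.** In a Gaussian coordinate, each step multiplies the ratio of the computed variance to the true variance by
$$\frac{(\sigma(t_n)+\Delta_n\sigma'(t_n))^2}{\sigma(t_{n+1})^2}=1-\frac{\Delta_n^2}{\sigma(t_n)^2\sigma(t_{n+1})^2}\le e^{-\Delta_n^2}.$$
So $\mathbb P(|x_N|\le\sigma(1/2))$ exceeds its true value by at least $\kappa_1/N$, after decreasing $\kappa_1$ if necessary.

**Conclusion.** In each case there are $d$ independent coordinates in which the probability of a fixed event is wrong by at least $\kappa_1/N-1/d$. Suppose $N\le\kappa_1d/2$. Hoeffding's inequality for the empirical frequency of this event gives
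$$\mathrm{TV}\ge1-2\exp\big(-\kappa_1^2d/(8N^2)\big).$$
If instead $N>\kappa_1d/2$, then $d/N^2<2/\kappa_1$, and the stated bound is nonpositive once $\kappa$ is small enough. ∎
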